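\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Training Times for Reparameterized\\ Steepest Descent as Mirror Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How long does steepest descent need to train a model that starts next to a saddle point? Jacobs, Zhou and Burkholz showed that $L_p$ steepest descent on a deep diagonal reparameterization is a steepest mirror flow. For strongly convex losses, depth $L$, initialization scale $\eps$ and dual exponent $q\in[1,2]$, their analysis bounds the training time by $O(\eps^{-q(L-1)})$. We determine the true order. The time to reach a fixed accuracy is $\Theta(1)$, $\Theta(\log(1/\eps))$ or $\Theta(\eps^{L-q(L-1)})$ according to whether $q$ is below, at or above $L/(L-1)$. This holds for almost every direction of initialization and for convex losses that include underdetermined regression and classification on arbitrary data. An analogue holds for nonconvex analytic losses. For least squares and $q<2$ the exact minimum is reached in finite time, and the worst case of this time has a second threshold at $q=2L/(2L-1)$. The proofs rest on a convergence theorem for steepest mirror flows in which the modulus of continuity of the mirror map replaces the coercivity constant.
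\end{abstract}

\section{Introduction}

Small initialization encourages feature learning in overparameterized models \citep{woodworth}, but it also places the weights close to a saddle point. Gradient flow then spends most of its time on plateaus \citep{pesme,berthier}. Sign-based optimizers appear to suffer much less from this.

\citet{jzb} proposed a geometric explanation. They study a family of steepest flows, indexed by $q\in[1,2]$, that contains sign gradient flow (SignGF, $q=1$) and gradient flow (GF, $q=2$). On a product of $L$ weight vectors with $\lambda$-balanced initialization, these flows become \emph{steepest mirror flows}. For strongly convex losses they converge at a rate proportional to a coercivity constant $\mu$. At initialization scale $\eps$ one has $\mu=\eps^{q(L-1)}$, so the guarantee improves as $q$ decreases.

However, the guarantee degenerates as $\eps\to0$ for every $q$, including SignGF, and it comes without a matching lower bound. Computing the first escape from the origin does not close this gap. When the loss couples the coordinates, a coordinate can turn around or return to zero, and training can meet further saddles.

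\emph{Which steepest flows pass all these saddles in bounded time, and how much do the others lose?} For GF and convex losses, an answer can be read off from the Bregman divergence to a minimizer, which decreases along the flow. For $q<2$ it need not decrease. We use a different property of the dynamics: every coordinate moves downhill on its own. We prove that along such a path the gradient can only change if the loss drops, whatever the speeds of the coordinates. This bounds the number of times that a large partial derivative can disappear before its coordinate has made progress.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Mirror flow for almost every initialization.} We extend Theorem 4.8 of \citet{jzb} from $\lambda$-balanced to generic initializations and give the mirror map by one integral. The potential is a Bregman function without their restriction $q(L-1)\le L$ (Theorem \ref{thm:mirror}).
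\item \textbf{Convergence without coercivity.} We improve their Theorem 4.2 by replacing the supremum of the mirror Hessian with its integral. Strong convexity is no longer needed (Theorem \ref{thm:conv}).
\item \textbf{Sharp training times.} Our main result, Theorem \ref{thm:main}, gives matching upper and lower bounds in $\eps$ for all $q\in[1,2]$ and $L\ge2$. In particular, SignGF solves any least squares problem exactly, in a time that stays bounded as $\eps\to0$ and is at most linear in the depth (Corollary \ref{cor:sign}).
\end{itemize}

\section{Related work}

\paragraph{Mirror flow and reparameterizations}
Gradient flow on diagonal networks is a mirror flow \citep{woodworth}, as it is on every regular commuting parameterization \citep{li}. For $q=2$, \citet{labarriere} treat deep diagonal networks with generic initialization and prove linear convergence at a rate that deteriorates with the initialization scale. Our genericity condition follows theirs. Steepest mirror flows, the balance equation for $q\ne2$ and the metric exponent are due to \citet{jzb}. They also identified $q(L-1)/L=1$ as the boundary between fast and slow escape, and illustrated it with a scalar equation. We prove that this boundary governs the entire training run.

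\paragraph{Steepest descent and saddles}
For GF and quadratic losses, the small initialization limit is described by saddle-to-saddle dynamics \citep{berthier,pesme,zhao}. The time scales $\log(1/\eps)$ and $\eps^{2-L}$ are familiar from this literature, and we claim no novelty for them when $q=2$ and the loss is convex. For sign and spectral descent, \citet{sabanayagam} and \citet{jb} obtain finite escape times for balanced and aligned factors with fully observed or whitened data; see also \citet{rhee}. Under those assumptions the modes solve independent scalar equations. For general regression data, \citet{jb} prove finite-time convergence of a noise-smoothed sign flow, with a bound that is again proportional to $1/\mu$. We are not aware of a sharp bound on the training time for $q<2$ and general coupled losses.

\paragraph{Finite-time convergence}
Without a mirror map, sign and rescaled gradient flows are known to converge in finite time under strong convexity or a Polyak--\L{}ojasiewicz (PL) inequality \citep{cortes,romero,leplat}. Applied to a steepest mirror flow, the PL argument gives a time proportional to $1/\mu$. We use it only in a region where all coordinates stay away from zero.

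\paragraph{Projections and convex analysis}
Lemma \ref{lem:key} is a nonlinear, continuous-time relative of estimates for products of orthogonal projections, where a small loss of norm forces a small displacement \citep{prager,kkm}. Its proof builds on the fact that the gradient of a convex function is constant on the solution set of a convex program \citep{mangasarian}. Definition \ref{def:adm} is a variant of the asymptotically well behaved functions of \citet{auslender}. For analytic losses we use the length estimate of \citet{lojasiewicz}, in the uniform form found in \citet{kurdyka}.

\section{Background: steepest flows and steepest mirror flows}

Throughout, $f\in C^1(\R^n,\R)$ is bounded below with infimum $f^*$. We fix $q\in[1,2]$ and $\frac1p+\frac1q=1$. Let $\varphi(v)=\sign(v)|v|^{q-1}$ with $\varphi(0)=0$. Put $\Phi(v)=\{\varphi(v)\}$, except that $\Phi(0)=[-1,1]$ when $q=1$.

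\paragraph{Deep diagonal reparameterizations}
Let $x=g(w)=w_1\odot\dots\odot w_L$ with $w_l\in\R^n$ and $L\ge2$. A \emph{steepest flow} is a locally absolutely continuous curve such that, for almost every $t$,
\begin{equation}\label{eq:flow}
\dot w_{l,i}=-\varphi\Big(\prod_{k\ne l}w_{k,i}\Big)\,s_i,\qquad s_{i,t}\in\Phi\big(\partial_if(x_t)\big),
\end{equation}
with $s$ measurable. For $q>1$ this is $\dot w=-\varphi(\nabla_w(f\circ g))$, the flow of \citet{jzb} without weight decay. For $q=1$ all layers share the relaxed sign $s_i$. The balance equation requires such a convention, and Remark \ref{rem:filippov} compares it with Filippov solutions. Solutions need not be unique, and our bounds hold for all of them.

\paragraph{Steepest mirror flows}
Let $R(x)=\sum_iR_i(x_i)$ with $R_i\in C^2(\R)$ and $R_i''>0$. The \emph{steepest mirror flow} is
\begin{equation}\label{eq:mirror}
\frac{d}{dt}\nabla R(x_t)=-s_t,\qquad s_{i,t}\in\Phi\big(\partial_if(x_t)\big).
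\end{equation}
With the inverse metric $M_i=1/R_i''$ we have $\dot x_i=-M_i(x_i)s_i$, and therefore
\begin{equation}\label{eq:energy}
-\frac{d}{dt}f(x_t)=\sum_iM_i(x_{i,t})\,|\partial_if(x_t)|^q=\sum_i|\partial_if(x_t)|\,|\dot x_{i,t}|.
\end{equation}
Such an $R$ is a Legendre function, since it is strictly convex and differentiable on all of $\R^n$. It is a Bregman function if, in addition, $D_R(x,y)=R(x)-R(y)-\langle\nabla R(y),x-y\rangle$ has bounded sublevel sets in $y$ for each $x$.

\paragraph{Training times}
We write $\Delta=f(x_0)-f^*$ and measure progress by
\[
T_\delta=\inf\{t\ge0: f(x_t)\le f^*+\delta\},\qquad N_\gamma=\big|\{t\ge0:\|\nabla f(x_t)\|_\infty\ge\gamma\}\big|.
\]
Here $|\cdot|$ is Lebesgue measure. The gradient in $N_\gamma$ is taken in $x$, so $N_\gamma$ includes time spent near the saddles created by $g$. Suppose that $M_i\ge\mu$, that $f$ is strongly convex and that the gradients are bounded. Then Theorem 4.2 of \citet{jzb} gives $T_\delta=O(\mu^{-1}\log(\Delta/\delta))$. For $w_1=0$ and $w_2=\dots=w_L=\eps\mathbf 1_n$, their Corollary 4.10 gives $\mu=\eps^{q(L-1)}$.

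\section{Theory: training times of steepest mirror flows}

We first construct the mirror map. We then bound training times for general mirror maps, and finally combine the two.

\paragraph{Generic initializations}
Let $m=q\frac{L-1}{L}$ be the metric exponent.

\begin{definition}
An initialization is \emph{generic} if, for each coordinate $i$, the minimum of $|w_{1,i}|,\dots,|w_{L,i}|$ is attained by exactly one layer. We relabel the layers in each coordinate so that this is layer $1$, and set $\lambda_{l,i}=|w_{l,i}|^q-|w_{1,i}|^q>0$ for $l\ge2$.
\end{definition}

Almost every initialization is generic. The $\lambda$-balanced ones are those with all $\lambda_{l,i}=\lambda$.

\begin{theorem}\label{thm:mirror}
Let $q\in[1,2]$, $L\ge2$, and let the initialization be generic. Define $R$ by $R_i(0)=0$ and
\[
R_i'\big(zP_i(z)\big)=\int_0^zP_i(\zeta)^{1-q}\,d\zeta,\qquad P_i(z)=\prod_{l\ge2}\big(|z|^q+\lambda_{l,i}\big)^{1/q}.
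\]
Then Eq.~\eqref{eq:flow} has a solution. Every solution extends to $[0,\infty)$ and satisfies Eq.~\eqref{eq:mirror}. The potential $R$ is a $C^2$ Legendre and Bregman function, and $\nabla R$ is onto if and only if $m\le1$. Each $M_i$ is even and increasing in $|y|$, with
\begin{equation}\label{eq:M}
\max\Big\{\prod_{l\ge2}\lambda_{l,i},\;L|y|^m\Big\}\le M_i(y)\le L\Big(|y|^{q/L}+\max_{l\ge2}\lambda_{l,i}\Big)^{L-1}.
\end{equation}
\end{theorem}
\noindent Proof. The balance equation expresses all layers through the smallest one (see Appendix \ref{app:mirror}).
\medskip

Thus $m>1$ does not cause blow-up when the loss is bounded below. Moreover, for $q<2$ nothing is lost by considering only separable potentials. Lemma \ref{lem:sep} shows that no reparameterization can induce any other kind.

\paragraph{The dual modulus}
The coercivity constant records the smallest value of $M_i$. By Eq.~\eqref{eq:M}, $M_i$ is that small only on a short interval around zero. The next quantity takes this length into account.

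\begin{definition}
The \emph{dual modulus} of $R$ is $\omega(r)=\max_i\sup_{|y-y'|\le r}|R_i'(y)-R_i'(y')|$.
\end{definition}

The function $\omega$ is nondecreasing and subadditive. Coercivity implies $\omega(r)\le r/\mu$, but $\omega$ can stay bounded while $\mu\to0$.

\paragraph{Loss functions}
We use one qualitative and one quantitative class of convex losses. For $v\in\R^n$ write $f_v=f-\langle v,\cdot\rangle$.

\begin{definition}\label{def:adm}
A convex $f$ is \emph{admissible} if every sequence on which $f$ is bounded has a subsequence $(x^k)$ for which there is a vector $v$ such that:
\begin{itemize}
\item[(i)] $f_v$ is bounded below and $f_v(x^k)\to\inf f_v$;
\item[(ii)] $\nabla f(y^k)\to v$ for every minimizing sequence $(y^k)$ of $f_v$ on which $f$ is bounded.
\end{itemize}
\end{definition}

\begin{definition}
Let $0<\Lambda\le\beta$. A convex $f$ is \emph{block-PL} with constants $(\beta,\Lambda)$ if $\nabla f$ is $\beta$-Lipschitz in the Euclidean norm and the following holds. For every $x\in\R^n$ and $I\subseteq[n]$, the restriction of $f$ to $x+\R^I$ has a minimizer $\hat x$, and $\sum_{i\in I}\partial_if(x)^2\ge2\Lambda\,(f(x)-f(\hat x))$.
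\end{definition}

\begin{lemma}\label{lem:losses}
(a) Let $f(x)=\sum_j\ell_j(Z_jx)$ be a finite sum with arbitrary matrices $Z_j$. Suppose that each $\ell_j$ is convex, $C^1$ and bounded below, and that it has bounded sublevel sets, or is univariate, or is a softmax cross-entropy. Then $f$ is admissible.

(b) If $\ell$ is strongly convex with Lipschitz gradient, then $f(x)=\ell(Zx)$ is block-PL for every matrix $Z$.
\end{lemma}
\noindent Proof. See Appendix \ref{app:losses}.

\paragraph{Gradient stability}
Call an absolutely continuous path \emph{descending} if $\partial_if(x_t)\,\dot x_{i,t}\le0$ for all $i$ and almost all $t$. Every steepest mirror flow is descending. The following lemma involves neither $R$ nor $q$, which is why our constants do not depend on the initialization scale.

\begin{lemma}\label{lem:key}
Consider a descending path on $[t_0,t_1]$ with loss drop $D=f(x_{t_0})-f(x_{t_1})$.
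\begin{itemize}
\item[(a)] Let $f$ be admissible, $c\in\R$ and $\gamma>0$. There is an $\eta=\eta(f,c,\gamma)>0$ such that $f(x_{t_0})\le c$ and $D\le\eta$ imply $\|\nabla f(x_{t_1})-\nabla f(x_{t_0})\|_\infty\le\gamma$.
\item[(b)] Let $f$ be block-PL. Then $\|\nabla f(x_{t_1})-\nabla f(x_{t_0})\|_2^2\le KD$ with $K=4\beta(145\beta/\Lambda)^n$.
\end{itemize}
\end{lemma}
\noindent Proof. Coordinates with a large partial derivative can hardly move, and $f$ is almost minimal in the others (see Appendix \ref{app:key}).

\paragraph{Convergence without coercivity}
We can now bound training times through $\omega$.

\begin{theorem}\label{thm:conv}
Let $R$ have a finite dual modulus, and let $x_t$ solve Eq.~\eqref{eq:mirror} on $[0,\infty)$.
\begin{itemize}
\item[(a)] Let $f$ be admissible, $\delta>0$ and $f(x_0)\le c$. Then $T_\delta\le C\,\omega(1)$, where $C$ depends only on $f,q,c,\delta$.
\item[(b)] Let $f$ be block-PL and $0\le\delta<\Delta$. Then, with $C$ depending only on $n,q,\beta,\Lambda$,
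\[
T_\delta\le C\int_{\sqrt\delta/2}^{\sqrt\Delta}\frac{\omega(r)}{r^q}\,dr.
\]
\item[(c)] Let $f$ be possibly nonconvex, and let $\gamma,d>0$. Suppose that $M_i(x_{i,t})\le A$ for all $i$ and $t$, and that $\|x_t-x_{t'}\|_\infty\le d$ implies $\|\nabla f(x_t)-\nabla f(x_{t'})\|_\infty\le\gamma/2$. Then
\[
N_\gamma\le\Delta\Big(\frac2\gamma\Big)^q\,\frac{\omega(r)}{r}\qquad\text{for every $r>0$ with }A\,\omega(r)\,r^{q-1}\le d^q.
\]
\end{itemize}
\end{theorem}
\noindent Proof. A partial derivative that stays large moves its dual coordinate $R_i'(x_i)$ steadily in one direction, which forces a loss drop (see Appendix \ref{app:conv}).
\medskip

Inserting $\omega(r)\le r/\mu$ recovers the factor $1/\mu$ of \citet{jzb} in each part.

\paragraph{Saddle escape and total training time}
Define two exponents and a scale function by
\[
a=q(L-1)-L,\qquad b=q(2L-1)-2L,\qquad
\tau_\alpha(\eps)=\begin{cases}1,&\alpha<0,\\ \log(1/\eps),&\alpha=0,\\ \eps^{-\alpha},&\alpha>0.\end{cases}
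\]
The symbols $\lesssim$ and $\asymp$ refer to all sufficiently small $\eps$. Their constants depend neither on $\eps$ nor on the choice of solution.

\begin{theorem}[Main result]\label{thm:main}
Let $q\in[1,2]$ and $L\ge2$. Fix a generic $\bar w$ and start Eq.~\eqref{eq:flow} at $\eps\bar w$.
\begin{itemize}
\item[(a)] \emph{Convex losses.} If $f$ is admissible and $0<\delta<f(0)-f^*$, then $T_\delta\asymp\tau_a(\eps)$.
\item[(b)] \emph{Exact minimization.} Let $q<2$. If $f$ is block-PL, then $T_0\lesssim\tau_b(\eps)$. For $n\ge2$ there is a strongly convex least squares loss, independent of $\eps$, with $T_0\asymp\tau_b(\eps)$. If $f$ is strongly convex and its minimizer has no zero entry, then $T_0\asymp\tau_a(\eps)$.
\item[(c)] \emph{Nonconvex losses.} Let $f$ have bounded sublevel sets. If $a\ge0$, assume also that $f$ is real analytic. Then $N_\gamma\asymp\tau_a(\eps)$ for every $0<\gamma<\|\nabla f(0)\|_\infty$.
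\end{itemize}
\end{theorem}
\noindent Proof. Eq.~\eqref{eq:M} gives $R_i''(y)\asymp(|y|+\eps^L)^{-m}$, and the two exponents arise from integrating this function (see Appendix \ref{app:main}).
\medskip

The first escape from the origin already takes time of order $\tau_a$. Hence, at fixed accuracy, all later saddles together cost only a constant factor more. The second exponent is caused by sparsity: a coordinate that has grown may have to return exactly to zero, where both its gradient and its inverse metric are small. Both exponents improve on the coercivity bound, since $a=q(L-1)-L$ and $b=q(L-1)-L(2-q)$.

For SignGF we obtain bounds that hold for all generic initializations at once.

\begin{corollary}\label{cor:sign}
Let $q=1$, $L\ge2$, and take any generic initialization. If $f$ is block-PL, then
\[
T_0\le C(n,\beta,\Lambda)\,L\,\Delta^{1/(2L)}.
\]
If $f$ is possibly nonconvex, $\nabla f$ is $\beta_\infty$-Lipschitz in the maximum norm and $\|w_t\|_\infty\le W$ for all $t$, then
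\[
N_\gamma\le\frac{4\Delta}{\gamma}\Big(\frac{4\beta_\infty LW^{L-1}}{\gamma}\Big)^{L-1}.
\]
\end{corollary}
\begin{proof}
Eq.~\eqref{eq:M} gives $R_i''(y)\le|y|^{1/L-1}/L$, so $\omega(r)\le2r^{1/L}$. The first claim is Theorem \ref{thm:conv}(b) with $\delta=0$. For the second, Eq.~\eqref{eq:Msum} below gives $M_i\le A:=LW^{L-1}$. Apply Theorem \ref{thm:conv}(c) with $d=\gamma/(2\beta_\infty)$ and $r=(d/2A)^L$.
\end{proof}

\section{Examples}

Table \ref{tab:times} evaluates Theorem \ref{thm:main} for several optimizers and depths.

\begin{table}[h]
\centering
\caption{Order of the training time as $\eps\to0$. The third column is the upper bound obtained from coercivity. The last two columns are sharp.}\label{tab:times}
\medskip
\begin{tabular}{ccccc}
\toprule
$q$ & $L$ & $1/\mu$ & $T_\delta$, fixed $\delta>0$ & $T_0$, worst case\\
\midrule
$1$ (SignGF) & any & $\eps^{-(L-1)}$ & $1$ & $1$\\
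$4/3$ & $2$ & $\eps^{-4/3}$ & $1$ & $\log(1/\eps)$\\
$3/2$ & $2$ & $\eps^{-3/2}$ & $1$ & $\eps^{-1/2}$\\
$3/2$ & $3$ & $\eps^{-3}$ & $\log(1/\eps)$ & $\eps^{-3/2}$\\
$3/2$ & $4$ & $\eps^{-9/2}$ & $\eps^{-1/2}$ & $\eps^{-5/2}$\\
$2$ (GF) & $2$ & $\eps^{-2}$ & $\log(1/\eps)$ & --\\
$2$ (GF) & $\ge3$ & $\eps^{-2(L-1)}$ & $\eps^{-(L-2)}$ & --\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Linear regression}
The loss $\frac12\|Zx-Y\|_2^2$ is admissible and block-PL for every data matrix $Z$. This includes the underdetermined case, where strong convexity fails. For $q<2L/(2L-1)$ the flow reaches an exact least squares solution in a time that stays bounded as $\eps\to0$. For $2L/(2L-1)\le q<L/(L-1)$ it still reaches each fixed accuracy in bounded time, but the time to an exact solution can diverge.

\paragraph{Classification}
The exponential, logistic, squared hinge and cross-entropy losses of a linear model are admissible on every data set. Theorem \ref{thm:main}(a) therefore applies to separable data as well, where the infimum need not be attained.

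\section{Discussion}

The training time of a steepest mirror flow is controlled by the integral of the mirror Hessian. For deep diagonal reparameterizations this determines the exact order in the initialization scale. The delay caused by saddles is bounded precisely when $q<L/(L-1)$, and SignGF is the only member of the family that satisfies this at every depth.

Our results are sharp in $\eps$, and we make no such claim for the other parameters. The constant in Theorem \ref{thm:conv}(a) comes from compactness and the one in (b) is exponential in $n$, while (c) is dimension-free. For moderate $\eps$ the coercivity bound can therefore be numerically smaller. We do not know whether $K$ in Lemma \ref{lem:key} can be taken polynomial in $n$ and $\beta/\Lambda$. Discrete steps, momentum and weight decay are not covered.

\section*{Reproducibility statement}
All results are theoretical. Appendices \ref{app:mirror}--\ref{app:main} contain the complete proofs.

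\begin{thebibliography}{99}\small
\bibitem[Auslender and Crouzeix(1989)]{auslender} A. Auslender and J.-P. Crouzeix. Well behaved asymptotical convex functions. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, S6:101--121, 1989.
\bibitem[Berthier(2023)]{berthier} R. Berthier. Incremental learning in diagonal linear networks. \emph{JMLR}, 24, 2023.
\bibitem[Cort\'es(2006)]{cortes} J. Cort\'es. Finite-time convergent gradient flows with applications to network consensus. \emph{Automatica}, 42, 2006.
\bibitem[Filippov(1988)]{filippov} A. F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\bibitem[Jacobs and Burkholz(2026)]{jb} T. Jacobs and R. Burkholz. From parallel to sequential: Small-batch noise restores simplicity bias of Muon. arXiv:2610.16868, 2026.
\bibitem[Jacobs et~al.(2026)]{jzb} T. Jacobs, C. Zhou and R. Burkholz. Never saddle for reparameterized steepest descent as mirror flow. \emph{ICLR}, 2026. arXiv:2603.02064.
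\bibitem[Kirchheim et~al.(2009)]{kkm} B. Kirchheim, E. Kopeck\'a and S. M\"uller. Do projections stay close together? \emph{J. Math. Anal. Appl.}, 350:859--871, 2009.
\bibitem[Kurdyka(1998)]{kurdyka} K. Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier}, 48, 1998.
\bibitem[Labarri\`ere et~al.(2024)]{labarriere} H. Labarri\`ere, C. Molinari, L. Rosasco, C. Vega and S. Villa. Optimization insights into deep diagonal linear networks. arXiv:2412.16765, 2024.
\bibitem[Lamperti(1958)]{lamperti} J. Lamperti. On the isometries of certain function-spaces. \emph{Pacific J. Math.}, 8, 1958.
\bibitem[Leplat et~al.(2025)]{leplat} V. Leplat, S. Mayorga, R. Hildebrand and A. Gasnikov. Norm-constrained flows and sign-based optimization: Theory and algorithms. arXiv:2508.18510, 2025.
\bibitem[Li et~al.(2022)]{li} Z. Li, T. Wang, J. D. Lee and S. Arora. Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent. \emph{NeurIPS}, 2022.
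\bibitem[\L{}ojasiewicz(1963)]{lojasiewicz} S. \L{}ojasiewicz. Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels. In \emph{Les \'Equations aux D\'eriv\'ees Partielles}. CNRS, 1963.
\bibitem[Mangasarian(1988)]{mangasarian} O. L. Mangasarian. A simple characterization of solution sets of convex programs. \emph{Oper. Res. Lett.}, 7, 1988.
\bibitem[Nesterov(2004)]{nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem[Pesme and Flammarion(2023)]{pesme} S. Pesme and N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. \emph{NeurIPS}, 2023.
\bibitem[Pr\'ager(1960)]{prager} M. Pr\'ager. On a principle of convergence in a Hilbert space (in Russian). \emph{Czechoslovak Math. J.}, 10, 1960.
\bibitem[Rhee et~al.(2026)]{rhee} M. Rhee, J. Simon and D. Karkada. Muon learns balanced solutions in matrix factorization without slow saddle-to-saddle dynamics. arXiv:2606.30509, 2026.
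\bibitem[Romero and Benosman(2020)]{romero} O. Romero and M. Benosman. Finite-time convergence in continuous-time optimization. \emph{ICML}, 2020.
\bibitem[Sabanayagam and Lucey(2026)]{sabanayagam} M. Sabanayagam and S. Lucey. Optimizer geometry sets the pace: Spectral learning dynamics in matrix factorization. arXiv:2610.04249, 2026.
\bibitem[Woodworth et~al.(2020)]{woodworth} B. Woodworth, S. Gunasekar, J. D. Lee, E. Moroshko, P. Savarese, I. Golan, D. Soudry and N. Srebro. Kernel and rich regimes in overparametrized models. \emph{COLT}, 2020.
\bibitem[Zhao et~al.(2026)]{zhao} J. Zhao, J. Wang, J. Yang, Z. Bai and Y. Zhang. Gradient flow dynamics and implicit bias of diagonal linear networks under infinitesimal initialization. arXiv:2607.12332, 2026.
\end{thebibliography}

\appendix

\section{Deep diagonal reparameterizations as steepest mirror flow}\label{app:mirror}

\begin{proof}[Proof of Theorem \ref{thm:mirror}]
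We fix a coordinate and drop the index $i$ where possible.

\emph{The potential.} The map $X(z)=zP(z)$ is odd and $C^1$, with
\[
X'(z)=P(z)\Big(1+\sum_{l\ge2}\frac{|z|^q}{|z|^q+\lambda_l}\Big)\ge P(0)>0.
\]
It is therefore a diffeomorphism of $\R$. So $R'$ is well defined and $C^1$, and $M(X(z))=X'(z)P(z)^{q-1}$. With $u_1=|z|^q$ and $u_l=|z|^q+\lambda_l$ for $l\ge2$, this reads
\begin{equation}\label{eq:Msum}
M(X(z))=\sum_{l=1}^L\prod_{k\ne l}u_k,\qquad |X(z)|^q=\prod_{k=1}^Lu_k.
\end{equation}
Hence $M$ is even and increasing in the absolute value of its argument. The term $l=1$ and the AM--GM inequality give the two lower bounds in Eq.~\eqref{eq:M}. The upper bound follows from $u_1\le|X(z)|^{q/L}$.

By Eq.~\eqref{eq:M}, $R''(y)$ is of exact order $|y|^{-m}$ as $|y|\to\infty$. So $R'$ is onto if and only if $m\le1$. Since $m<2$, we also have
\[
D_R(x,y)=\int_x^y(\xi-x)R''(\xi)\,d\xi\to\infty\qquad\text{as }|y|\to\infty.
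\]
Summing these nonnegative terms over the coordinates shows that $R$ is a Bregman function.

\emph{The flow.} We repeat the balance computation of \citet{jzb}. The function $\varphi$ is multiplicative, so for almost every $t$,
\[
\frac{d}{dt}|w_l|^q=q\,\varphi(w_l)\,\dot w_l=-q\,\varphi(x)\,s.
\]
For $q=1$ the first equality uses that an absolutely continuous function has derivative zero almost everywhere on its zero set. The right side does not depend on $l$. Thus $|w_l|^q=|w_1|^q+\lambda_l$ at all times, and the layers $l\ge2$ keep their signs. Let $\sigma$ be the product of these signs and put $z=\sigma w_1$. Then $x=X(z)$ and $\dot z=-P(z)^{q-1}s$. It follows that $\frac{d}{dt}R'(x)=P(z)^{1-q}\dot z=-s$.

\emph{Existence.} For $q>1$ the vector field is continuous, and Peano's theorem gives local solutions. With $F=f\circ g$ we have $\|\dot w\|_p^p=\|\nabla F\|_q^q=-\frac{d}{dt}F(w_t)$. H\"older's inequality gives $\int_0^t\|\dot w\|_p\le t^{1/q}\Delta^{1/p}$. So a solution has a limit at any finite time and can be continued.

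For $q=1$, consider the system $\dot z_i\in-\Phi(\partial_if(x))$ with $x_i=X_i(z_i)$. Its right side is bounded and upper semicontinuous with nonempty compact convex values, so it has a global solution \citep[\S7]{filippov}. Put $s=-\dot z$ and $w_1=\sigma z$. For $l\ge2$ let $w_l$ have its initial sign and absolute value $|z|+\lambda_l$. This solves Eq.~\eqref{eq:flow}. Finally, any solution on a bounded interval is Lipschitz and has a generic endpoint, so it can be continued in the same way.
\end{proof}

\begin{remark}\label{rem:filippov}
For $q=1$, a Filippov solution in weight space can violate the balance equation. Take $n=1$, $L=2$ and $f(x)=x^2/2$. The vector field equals $-(\sign w_1,\sign w_2)$ outside a null set, so $w_t=(0,1-t)$ is a Filippov solution on $[0,1]$.

This can only happen if $x_i=\partial_if(x)=0$ on a set of times of positive measure, for some $i$. Any other Filippov solution with generic initialization solves Eq.~\eqref{eq:flow}. Indeed, where $x_i\ne0$ the factors $\varphi(\prod_{k\ne l}w_{k,i})$ are locally constant, so the Filippov velocities of coordinate $i$ have the required form. Where exactly one weight of coordinate $i$ vanishes and $\partial_if\ne0$, that weight has speed one, so these times form a null set. Hence Eq.~\eqref{eq:flow} holds until two weights of one coordinate vanish together, which the balance equation excludes.
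\end{remark}

Let $J$ be the Jacobian, at some point, of an arbitrary $C^1$ reparameterization. If $\nabla f=v$ there, steepest descent moves $x$ with velocity $-J\varphi(J^\top v)$, where $\varphi$ acts entrywise. A steepest mirror flow with a possibly nonseparable potential has velocity $-H\varphi(v)$, where $H=(\nabla^2R)^{-1}$. The argument of \citet{lamperti} shows when the two can agree.

\begin{lemma}\label{lem:sep}
Let $1\le q<2$, and suppose that $J\varphi(J^\top v)=H\varphi(v)$ for all $v\in\R^n$. Then the rows of $J$ have disjoint supports and $H$ is diagonal.
\end{lemma}
\begin{proof}
Pairing with $v$ gives $\|J^\top v\|_q^q=v^\top H\varphi(v)$. Let $J_i$ and $J_j$ be two different rows. The choices $v=e_i$, $e_j$ and $e_i\pm e_j$ yield
\[
\|J_i+J_j\|_q^q+\|J_i-J_j\|_q^q=2\|J_i\|_q^q+2\|J_j\|_q^q.
\]
For real $y,z$ we have $|y+z|^q+|y-z|^q\le2(y^2+z^2)^{q/2}\le2|y|^q+2|z|^q$, and the last inequality is strict if $yz\ne0$. So the supports are disjoint. Consequently $He_j=J\varphi(J^\top e_j)$ is a multiple of $e_j$.
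\end{proof}

\section{Convex losses for regression and classification}\label{app:losses}

\begin{proof}[Proof of Lemma \ref{lem:losses}]
(a) We first check that each type of term $\ell$ is admissible. Let $\ell$ be bounded on a sequence $(y^k)$.

\emph{Bounded sublevel sets.} A subsequence converges to some $y$. By convexity, $y$ minimizes $\ell_v$ for $v=\nabla\ell(y)$, which gives (i). Any sequence as in (ii) is bounded. Its limit points minimize $\ell_v$, so the gradient equals $v$ at each of them.

\emph{Univariate.} A subsequence converges to some $y\in[-\infty,\infty]$. If $y$ is finite, take $v=\ell'(y)$. If $y$ is infinite, convexity forces $\ell$ to be nonincreasing in that direction. As $\ell$ is bounded below, $\ell(y^k)\to\inf\ell$ and $\ell'(y^k)\to0$, and we take $v=0$. This gives (i). For (ii) it suffices to consider minimizing sequences $(\tilde y^k)$ that converge in $[-\infty,\infty]$. A finite limit minimizes $\ell_v$, so $\ell'(\tilde y^k)\to v$. An infinite limit forces $v=0$, because $v\tilde y^k=\ell(\tilde y^k)-\ell_v(\tilde y^k)$ is bounded. Then $\ell'(\tilde y^k)\to0$ as before.

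\emph{Cross-entropy.} Let $\ell(y)=\log\sum_je^{y_j}-y_1$, so that $\nabla\ell(y)=\pi(y)-e_1$ with the softmax $\pi$. Pass to a subsequence with $\pi(y^k)\to\bar\pi$ and put $v=\bar\pi-e_1$. Then $\ell_v(y)$ is the entropy of $\bar\pi$ plus $\mathrm{KL}(\bar\pi\,\|\,\pi(y))$. This divergence is nonnegative, and it tends to zero if and only if $\pi(y)\to\bar\pi$. Both (i) and (ii) follow.

Now let $f$ be bounded on a sequence. All terms are bounded below, so each term is bounded on it. Successive extraction gives a subsequence $(x^k)$ and vectors $v_j$ that satisfy (i) and (ii) for $\ell_j$ and $(Z_jx^k)$. For $v=\sum_jZ_j^\top v_j$ we have
\[
f_v(x)=\sum_j(\ell_j)_{v_j}(Z_jx)\ge\sum_j\inf(\ell_j)_{v_j},
\]
and $f_v(x^k)$ tends to the right side. This gives (i). It also shows that a minimizing sequence $(y^k)$ of $f_v$ is minimizing for every term. If $f$ is bounded on it, then $\nabla\ell_j(Z_jy^k)\to v_j$ for all $j$, which gives (ii).

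(b) The case $Z=0$ is trivial. Let $\ell$ be $\Lambda_0$-strongly convex with $\beta_0$-Lipschitz gradient. Let $\sigma$ be the smallest nonzero singular value among all column submatrices $Z_I$, and let $\Pi_I$ be the orthogonal projection onto the range of $Z_I$. Strong convexity of $\ell$ on $Zx+\operatorname{range}Z_I$ gives a minimizer $\hat x$ and
\[
2\Lambda_0\big(f(x)-f(\hat x)\big)\le\|\Pi_I\nabla\ell(Zx)\|_2^2\le\sigma^{-2}\|Z_I^\top\nabla\ell(Zx)\|_2^2.
\]
So $f$ is block-PL with $\Lambda=\Lambda_0\sigma^2$ and $\beta=\beta_0\|Z\|^2$.
\end{proof}

\section{Gradient stability along descending paths}\label{app:key}

On a descending path the loss drop equals $\sum_i\int|\partial_if(x_t)|\,|\dot x_{i,t}|\,dt$. Hence, for any $v\in\R^n$,
\begin{equation}\label{eq:frozen}
|v_i|\le2|\partial_if|\text{ on }[t_0,t]\text{ for all }i\quad\Longrightarrow\quad|\langle v,x_t-x_{t_0}\rangle|\le2\big(f(x_{t_0})-f(x_t)\big).
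\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:key}(a)]
Suppose that the claim fails. Then there are descending paths with starting points $x^k\in\{f\le c\}$ and drops $D_k\to0$, along which the gradient changes by more than $\gamma$. Pass to a subsequence and take $v$ as in Definition \ref{def:adm}. By (i) and (ii), $\nabla f(x^k)\to v$.

Choose $\rho\in(0,\gamma/2)$ such that $2\rho\le|v_i|$ whenever $v_i\ne0$. For large $k$, the quantity $\|\nabla f-v\|_\infty$ is below $\rho$ at the start of the $k$-th path and above $\rho$ at its end. Let $y^k$ be the first point of the path where it equals $\rho$. Up to that point, $|v_i|\le2|\partial_if|$ for all $i$. Eq.~\eqref{eq:frozen} gives
\[
f_v(y^k)\le f_v(x^k)+2D_k\longrightarrow\inf f_v.
\]
Since $f^*\le f(y^k)\le c$, property (ii) yields $\nabla f(y^k)\to v$. This contradicts $\|\nabla f(y^k)-v\|_\infty=\rho$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}(b)]
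Write $\kappa=\beta/\Lambda\ge1$, $x=x_{t_0}$ and $h=\nabla f(x)$. Order the coordinates so that $|h_1|\le\dots\le|h_n|$.

\emph{Step 1: a gap between small and large derivatives.} Fix $S_0>\Lambda D/4$ and let $S_j=S_0+\sum_{i\le j}h_i^2$. Let $k\in\{0,\dots,n\}$ be the least index such that $k=n$ or $h_{k+1}^2\ge144\kappa S_k$. For $j<k$ we have $S_{j+1}\le145\kappa S_j$. Put $I=\{1,\dots,k\}$ and $\rho=4\sqrt{\kappa S_k}$. Then
\begin{equation}\label{eq:rho}
4\beta D<\rho^2\le16\kappa(145\kappa)^nS_0,\qquad |h_j|\ge3\rho\quad\text{for }j\notin I.
\end{equation}

\emph{Step 2: minimizing over the small coordinates.} Let $\hat x$ minimize $f$ on $x+\R^I$, and put $v=\nabla f(\hat x)$. Then $v_i=0$ for $i\in I$, so $\langle v,x-\hat x\rangle=0$. The block-PL inequality gives $2\beta(f(x)-f(\hat x))\le\kappa S_k=\rho^2/16$. A convex function with $\beta$-Lipschitz gradient satisfies
\[
\|\nabla f(y)-\nabla f(\hat x)\|_2^2\le2\beta\big(f(y)-f(\hat x)-\langle\nabla f(\hat x),y-\hat x\rangle\big)
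\]
for all $y$ \citep[Theorem 2.1.5]{nesterov}. Therefore
\begin{equation}\label{eq:coco}
\|\nabla f(y)-v\|_2^2\le\frac{\rho^2}{16}+2\beta\big(f(y)-f(x)-\langle v,y-x\rangle\big).
\end{equation}
The choice $y=x$ shows that $\|h-v\|_2\le\rho/4$.

\emph{Step 3: the gradient stays within $\rho$ of $h$.} Suppose that there is a first time $t\le t_1$ with $\|\nabla f(x_t)-h\|_2=\rho$. On $[t_0,t]$ we have, for $j\notin I$,
\[
|v_j|\le|h_j|+\rho/4\le2(|h_j|-\rho)\le2|\partial_jf|.
\]
For $j\in I$ we have $v_j=0$. So Eq.~\eqref{eq:frozen} applies, and Eqs.~\eqref{eq:coco} and \eqref{eq:rho} give
\[
\|\nabla f(x_t)-v\|_2^2\le\frac{\rho^2}{16}+2\beta D<\frac{9\rho^2}{16}.
\]
Then $\|\nabla f(x_t)-h\|_2<3\rho/4+\rho/4=\rho$, a contradiction. Hence $\|\nabla f(x_{t_1})-h\|_2^2\le16\kappa(145\kappa)^nS_0$. Letting $S_0\downarrow\Lambda D/4$ finishes the proof.
\end{proof}

\section{Convergence of steepest mirror flows}\label{app:conv}

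\begin{lemma}\label{lem:cross}
Let $x_t$ solve Eq.~\eqref{eq:mirror}. Suppose that $|\partial_if(x_t)|\ge\gamma/2>0$ on $[t_0,t_1]$, and let $D$ be the loss drop on this interval. Then $|x_{i,t_1}-x_{i,t_0}|\le2D/\gamma$ and
\[
t_1-t_0\le(2/\gamma)^{q-1}\,\big|R_i'(x_{i,t_1})-R_i'(x_{i,t_0})\big|\le(2/\gamma)^{q-1}\,\omega(2D/\gamma).
\]
\end{lemma}
\begin{proof}
The first bound follows from Eq.~\eqref{eq:energy}. By continuity, $\partial_if$ has constant sign on the interval. So $R_i'(x_{i,t})$ moves in one direction with speed at least $(\gamma/2)^{q-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
(a) We may assume that $f(x_0)>f^*+\delta$. Let $\gamma$ be the infimum of $\|\nabla f\|_\infty$ on $\{f^*+\delta\le f\le c\}$. We claim that $\gamma>0$. Otherwise, apply Definition \ref{def:adm} to a sequence in this set whose gradients tend to zero. By (i) and (ii) we get $v=0$. Then (i) says that $f\to f^*$ along a subsequence, which is impossible.

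Take $\eta=\eta(f,c,\gamma/2)$ from Lemma \ref{lem:key}(a), decreased so that $\eta\le\gamma/2$. At any time $t_0<T_\delta$, some $i$ has $|\partial_if(x_{t_0})|\ge\gamma$. As long as the loss has dropped by at most $\eta$ since $t_0$, Lemma \ref{lem:key}(a) keeps $|\partial_if|\ge\gamma/2$. By Lemma \ref{lem:cross}, this lasts for time at most $(2/\gamma)^{q-1}\omega(1)$. Hence
\[
T_\delta\le\Big\lceil\frac{c-f^*}{\eta}\Big\rceil\Big(\frac2\gamma\Big)^{q-1}\omega(1).
\]

(b) Let $\theta=\Lambda/(2nK)\le1/2$ and $\rho_k=\sqrt\Delta\,(1-\theta)^{k/2}$. Let $t_k$ be the first time with $f(x_t)-f^*=\rho_k^2$, so that $t_0=0$. Suppose that $t_k$ is finite. The block-PL inequality with $I=[n]$ gives an $i$ with
\[
|\partial_if(x_{t_k})|\ge\gamma_k:=\rho_k\sqrt{2\Lambda/n}.
\]
Before $t_{k+1}$ the loss drops by at most $\theta\rho_k^2$. By Lemma \ref{lem:key}(b), the gradient changes by at most $\sqrt{K\theta}\,\rho_k=\gamma_k/2$. Lemma \ref{lem:cross} and the subadditivity of $\omega$ give
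\[
t_{k+1}-t_k\le(2/\gamma_k)^{q-1}\,\omega\big(2\theta\rho_k^2/\gamma_k\big)\le C'\rho_k^{1-q}\,\omega(\rho_k),
\]
with $C'=C'(n,q,\beta,\Lambda)$. On the other hand, $\rho_k/2\le\rho_{k+1}\le(1-\theta/2)\rho_k$ and $\omega(\rho_k/2)\ge\omega(\rho_k)/2$. Thus
\[
\int_{\rho_{k+1}}^{\rho_k}\frac{\omega(r)}{r^q}\,dr\ge\frac\theta4\,\rho_k^{1-q}\,\omega(\rho_k).
\]
Now sum over all $k$ with $\rho_k^2>\delta$, for which $\rho_{k+1}>\sqrt\delta/2$. This proves the claim with $C=4C'/\theta$ for $\delta>0$. For $\delta=0$ it bounds $\lim_kt_k$. If this limit is finite, the loss equals $f^*$ at that time by continuity.

(c) Put $H=(2/\gamma)^{q-1}\omega(r)$ and $\eta=\gamma r/2$. Let $|\partial_if(x_{t_0})|\ge\gamma$. We claim that the loss drop $D$ on $[t_0,t_0+H]$ is at least $\eta$.

Suppose that $D<\eta$. For every $j$ and every $t$ in this interval, H\"older's inequality and Eq.~\eqref{eq:energy} give
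\[
|x_{j,t}-x_{j,t_0}|\le\int_{t_0}^tM_j|s_j|\le(AH)^{1/q}\eta^{1-1/q}=\big(A\,\omega(r)\,r^{q-1}\big)^{1/q}\le d.
\]
For $q=1$ this uses only $|s_j|\le1$. So $|\partial_if|\ge\gamma/2$ throughout the interval. By Lemma \ref{lem:cross}, $x_i$ moves by at most $2D/\gamma<r$. As $R_i'$ is strictly increasing, $R_i'(x_i)$ changes by less than $\omega(r)$. The same lemma then gives $H<H$, which proves the claim.

Cover the closed set $\{t:\|\nabla f(x_t)\|_\infty\ge\gamma\}$ from left to right by disjoint intervals $[t_0,t_0+H)$ with left endpoints in the set. By the claim there are at most $\Delta/\eta$ of them. Hence $N_\gamma\le H\Delta/\eta$, which is the stated bound.
\end{proof}

\section{Main result: sharp training times}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Common estimates.} We have $x_0=\eps^Lg(\bar w)$, so $f(x_0)\le c:=f(0)+1$ for small $\eps$. The gaps $\lambda_{l,i}$ are fixed positive multiples of $\eps^q$. Since $\eps^{q(L-1)}=(\eps^L)^m$, Eq.~\eqref{eq:M} gives, uniformly in $y\in\R$ and $r>0$,
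\begin{equation}\label{eq:scale}
R_i''(y)\asymp(|y|+\eps^L)^{-m},\qquad\omega(r)\lesssim\int_0^r(y+\eps^L)^{-m}\,dy.
\end{equation}
For fixed $\rho>0$, $B\ge0$ and $0\le\nu<1$, we have
\begin{equation}\label{eq:int}
\int_{B\eps^L}^{\rho}(y+\eps^L)^{-m}y^{-\nu}\,dy\asymp\eps^{L(1-m-\nu)}+\int_{(B+1)\eps^L}^\rho y^{-m-\nu}\,dy\asymp\tau_{L(m+\nu-1)}(\eps).
\end{equation}
The index on the right equals $a$ for $\nu=0$ and $b$ for $\nu=q-1$. In particular, for fixed $\rho>0$,
\begin{equation}\label{eq:dual}
\omega(\rho)\lesssim\tau_a(\eps),\qquad|R_i'(\pm\rho)-R_i'(x_{i,0})|\gtrsim\tau_a(\eps).
\end{equation}
On the cube $[-\rho,\rho]^n$ the speeds $|s_i|$ are bounded independently of $\eps$. So the flow stays in this cube for a time $\gtrsim\tau_a(\eps)$. We call this the \emph{exit bound}.

\medskip\noindent\emph{Part (a).} The upper bound follows from Theorem \ref{thm:conv}(a) and Eq.~\eqref{eq:dual}. For the lower bound, apply the exit bound to a cube on which $f>f^*+\delta$.

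\medskip\noindent\emph{Part (b), upper bound.} Let $\rho=\sqrt{c-f^*}$. Theorem \ref{thm:conv}(b) gives $T_0\lesssim\int_0^\rho\omega(r)r^{-q}\,dr$. For $q=1$ we have $b=-1$ and $\omega(r)\lesssim r^{1/L}$, so the integral is bounded. For $1<q<2$, Fubini's theorem and Eqs.~\eqref{eq:scale} and \eqref{eq:int} give
\[
\int_0^\rho\frac{\omega(r)}{r^q}\,dr\lesssim\int_0^\rho(y+\eps^L)^{-m}\,\frac{y^{1-q}}{q-1}\,dy\asymp\tau_b(\eps).
\]

\medskip\noindent\emph{Part (b), sharpness.} For a constant $h\ge1$ consider
\[
f(x)=\tfrac12(x_1+hx_2-1)^2+\tfrac12\sum_{i\ge2}x_i^2.
\]
This loss is strongly convex and block-PL, and its minimizer is $(1,0,\dots,0)$. For $q=1$, part (a) already gives $T_0\gtrsim1=\tau_b(\eps)$. So let $1<q<2$.

For small $\eps$ the flow starts in the interior of $Q=\{|x_1|\le\frac14,\ |x_2|\le\frac1{4h}\}$. On $Q$,
\[
-\tfrac32\le\partial_1f\le-\tfrac12,\qquad\partial_2f=h\,\partial_1f+x_2\le-\tfrac h4,
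\]
so both $x_1$ and $x_2$ increase. The second inequality shows that the flow leaves $Q$ at a time
\[
t_1\le(4/h)^{q-1}\omega(1)\le C_1h^{1-q}\tau_a(\eps).
\]
By the first inequality and Eq.~\eqref{eq:dual}, $x_1$ needs time at least $C_2\tau_a(\eps)$ to reach $\frac14$ inside $Q$. The constants $C_1,C_2>0$ depend only on $q$, $L$ and $\bar w$. Fix $h$ with $C_1h^{1-q}<C_2$. At time $t_1$ we then have $x_2=\frac1{4h}$ and $x_1<\frac14$.

The minimizer lies outside $Q$ and has $x_2=0$. So there is a first time $t_2\in(t_1,T_0]$ with $x_2=0$. On $[t_1,t_2)$ we have $x_1\le1$, because $\partial_1f>0$ whenever $x_1\ge1$ and $x_2>0$. Hence $\partial_2f\le(h^2+1)x_2$ on this interval. For $\Psi(y)=\int_0^yR_2''(\xi)\xi^{1-q}\,d\xi$ we obtain
\[
\frac{d}{dt}\Psi(x_{2,t})=-x_{2,t}^{1-q}\,\varphi\big(\partial_2f(x_t)\big)\ge-(h^2+1)^{q-1}.
\]
Therefore $T_0\ge t_2-t_1\ge(h^2+1)^{1-q}\,\Psi(\frac1{4h})\gtrsim\tau_b(\eps)$, by Eqs.~\eqref{eq:scale} and \eqref{eq:int}.

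\medskip\noindent\emph{Part (b), minimizers without zero entries.} Let $f$ be $\Lambda$-strongly convex. It has bounded sublevel sets, so it is admissible. Choose $\delta\in(0,f(0)-f^*)$ and $\rho>0$ such that $\min_i|x_i|\ge\rho$ on $\{f\le f^*+\delta\}$. By part (a), $T_\delta\asymp\tau_a(\eps)$. After $T_\delta$, the gap $E=f(x_t)-f^*$ satisfies
\[
\dot E\le-L\rho^m\|\nabla f\|_q^q\le-L\rho^m(2\Lambda E)^{q/2},
\]
by Eqs.~\eqref{eq:energy} and \eqref{eq:M} and because $\|\cdot\|_q\ge\|\cdot\|_2$. Since $q<2$, the gap vanishes after a further time that is bounded independently of $\eps$.

\medskip\noindent\emph{Part (c).} For the lower bound, apply the exit bound to a cube on which $\|\nabla f\|_\infty>\gamma$. For the upper bound, note that $x_t$ stays in the compact set $\{f\le c\}$.

First let $a<0$, that is, $m<1$. Eq.~\eqref{eq:M} and the uniform continuity of $\nabla f$ on this set provide constants $A$ and $d$ for Theorem \ref{thm:conv}(c) that do not depend on $\eps$. By Eq.~\eqref{eq:scale}, $\omega(r)\lesssim r^{1-m}$. So one fixed $r>0$ satisfies $A\,\omega(r)\,r^{q-1}\le d^q$ for all small $\eps$, and $N_\gamma\lesssim1$.

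Now let $a\ge0$, which forces $q>1$. The balance equation gives $|w_{l,i}|^q\le|x_i|^{q/L}+\max_k\lambda_{k,i}$. So $w_t$ stays in a compact set $\mathcal W$ that does not depend on $\eps$. The function $F=f\circ g$ is analytic. By the inequality of \citet{lojasiewicz}, every point $w^*$ has a neighborhood on which $|F-F(w^*)|^\theta\le C\|\nabla F\|_q$, for some $\theta\in(0,1)$ and $C>0$. Cover $\mathcal W$ by finitely many such neighborhoods, with constants $\theta_j$, $C_j$ and central values $F_j$. Put
\[
\psi(y)=\sum_jC_j|y-F_j|^{-\theta_j}.
\]
Then $\psi(F)\,\|\nabla F\|_q\ge1$ at all points of $\mathcal W$ where $F$ differs from every $F_j$. Along the flow, $-\frac{d}{dt}F=\|\nabla F\|_q^q=\|\nabla F\|_q\|\dot w\|_p$. The times with $F(w_t)=F_j$ form an interval, and $\dot w=0$ in its interior. Consequently
\[
\int_0^\infty\|\dot w\|_p\,dt\le\int_{f^*}^{c}\psi(y)\,dy<\infty.
\]
The map $w\mapsto\nabla f(g(w))$ is Lipschitz on $\mathcal W$. So the total variation of $t\mapsto\nabla f(x_t)$ in the maximum norm is at most a constant $V$ that does not depend on $\eps$.

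Split $[0,\infty)$ into at most $2V/\gamma+1$ intervals, on each of which the variation is at most $\gamma/2$. If one of them contains a time with $\|\nabla f\|_\infty\ge\gamma$, then some $|\partial_if|$ is at least $\gamma/2$ on all of it. By Lemma \ref{lem:cross} and Eq.~\eqref{eq:dual}, its length is at most
\[
(2/\gamma)^{q-1}\,\omega\big(2(c-f^*)/\gamma\big)\lesssim\tau_a(\eps).
\]
Summing over these intervals gives $N_\gamma\lesssim\tau_a(\eps)$.
\end{proof}

\end{document}
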